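# AEGD on k-Means: Global Convergence by Implicit Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic AEGD, the energy-adaptive gradient method of Liu and Tian, on the k-means loss for data with high-dimensional Gaussian noise. In a range of step sizes, the method is shown to solve an optimal transport problem that appears nowhere in its definition: the noise stored in each centroid acts as a price. For an equally weighted mixture of $K$ well separated Gaussians in arbitrary position, we deduce convergence to the global minimum, up to a small explicit error, with exactly $K$ centroids and polynomially many steps. The initial centroids may come from a random partition, or from a small random perturbation of any bounded configuration, including a spurious local minimum. No restart, pruning or step size schedule is used, since the element-wise energy removes the noise once the clusters have been found. With smaller steps, stochastic gradient descent stays trapped on instances covered by our theorem.

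## 1. Introduction

Fitting $K$ centroids $\theta=(\theta_1,\dots,\theta_K)$ to data $\xi\in\mathbb R^d$ is a basic non-convex problem in machine learning. In its k-means form it reads

$$
\min_\theta f(\theta),\qquad f(\theta)=\mathbb E f_\xi(\theta),\qquad f_\xi(\theta)=\tfrac12\min_j\|\theta_j-\xi\|^2. \tag{1.1}
$$

Stochastic gradient descent (SGD) draws a sample $\xi$ and moves the nearest centroid, called the *winner* [BB95]:

$$
\theta_J\leftarrow\theta_J+\eta(\xi-\theta_J),\qquad J=\arg\min_j\|\theta_j-\xi\|. \tag{1.2}
$$

Even for well separated clusters, (1.1) has spurious local minima, at which one centroid covers several clusters while other centroids share one [QZC22]. Likelihood methods meet the same obstruction. For some equally weighted Gaussian mixtures, randomly initialized expectation maximization (EM) and gradient EM fail with probability $1-e^{-\Omega(K)}$ [JZ+16].

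Liu and Tian [LT20] introduced AEGD for non-convex optimization and listed robustness to initial data among its advantages. Their evidence is a k-means experiment, in which AEGD finds the better minimum more often than gradient descent or Lloyd's algorithm. Their theory does not say which minimum is reached, nor does the later work on these methods [LT22, LNTY23, FL25]. This raises a broader question.

*Can a gradient method, applied to the unmodified loss (1.1) with exactly $K$ centroids, be proved to find the global minimum without a good initial guess?*

We prove that stochastic AEGD does so for separated mixtures in high dimension. Each win deposits some noise in the winning centroid, which moves it away from all future samples. Overloaded centroids therefore give up clusters to idle ones, even distant ones.

### 1.1. Main Contributions

To our knowledge, this is the first polynomial-time global convergence theorem for a general-purpose gradient method on (1.1) with exactly $K\ge3$ centroids and means in arbitrary position.

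- For a general signal distribution and every bounded initial point, the nearest-centroid rule realizes a nearly optimal *balanced* transport plan during the first stage of training (Theorem 3.1).
- For separated mixtures, the signal parts of the centroids travel along straight lines to distinct means, and AEGD then converges to these means (Theorem 3.2).
- The step size is decisive. Below a threshold, no step size rule lets SGD leave a spurious region (Proposition 3.3).
- Standard random initial data satisfy our hypotheses (Corollary 4.1).

The first stage occurs for constant-step SGD too, but leaves the centroids far from the means. The decay of the AEGD energy completes the convergence.

Theorem 3.2 needs equal weights, polynomially large separation and high dimension, and we have not optimized the exponents. It does not cover the four-dimensional experiment in [LT20].

### 1.2. Further Related Work

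Global convergence of EM is known for two components [XHM16, DTZ17]. For general $K$, the closest results use at least order $K\log K$ components: two-round EM with pruning [DS07] and over-parameterized gradient EM [ZXFD25]. With exactly $K$ centroids, online k-means is known to approach stationary points [SMD22], and to recover a mixture from an accurate initial clustering [RJK17]. Spectral algorithms already learn our mixtures [VW04]. Our subject is the gradient dynamics.

Escape from poor k-means minima through large steps was observed in [YPOO18]. Other benefits of noise and large steps are analyzed in [KLY18, MJS22] under assumptions on the landscape, and in [KL26] for deep linear networks.

Several ingredients of our argument have precedents. The drift in $\|\theta_j\|^2$ caused by noise is the correction term in high-dimensional limits of SGD [BFR97, BGJ22]. Penalizing frequent winners is DeSieno's "conscience" [De88], and explicit price updates underlie auction and stochastic transport algorithms [Be88, GCPB16]. Balanced transport losses for clustering are studied in [MNVN20, MSS21]. In those methods the balancing is imposed by design. We also use McCann's observation that an optimal matching stays optimal along straight lines [Mc97].

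### 1.3. Organization

Section 2 describes the model and the mechanism. Section 3 states the main results, whose longer proofs are in Appendix A. Section 4 treats random initial data, and Section 5 concludes.

### 1.4. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\ell=\log d$, with $d\ge3$ and $K\ge2$. The letter $C$ and the constants in $O(\cdot)$ are absolute. The absolute constant $C_0$ is chosen large compared with all of them. We often omit the step index $k$ and mark the next iterate by $+$. "With high probability" means with probability at least $1-d^{-10}$.

## 2. Model and Algorithm

Each step uses an independent sample

$$
\xi_k=\chi_k+\sigma n_k,\qquad \chi_k\sim\nu,\qquad n_k\sim N(0,I_d),
$$

with $\chi_k$ and $n_k$ independent. The support of $\nu$ and the initial centroids $\theta^0_j$ lie in the ball of radius $R\ge1$ of a subspace $U$. Let $\Pi$ be the orthogonal projection onto $U$, and fix

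$$
\kappa\ge\max\{K,\ R^2,\ \tfrac12\dim U\}.
$$

Stochastic AEGD [LT20, Algorithm 1] starts from $r_0=\sqrt{f_{\xi_0}(\theta^0)+c}\,\mathbf 1$ and performs, element-wise,

$$
v_k=\frac{\nabla f_{\xi_k}(\theta^k)}{2\sqrt{f_{\xi_k}(\theta^k)+c}},\qquad r_{k+1}=\frac{r_k}{1+2\eta v_k^2},\qquad \theta^{k+1}=\theta^k-2\eta r_{k+1}v_k .
$$

Only the winner $J=J_k$ is updated, with ties broken arbitrarily. Put $q=r/r_0$, $x=\xi_k-\theta_J$ and $S=S_k=\|x\|^2+2c$. The iteration becomes

$$
q^+_{J,i}=\frac{q_{J,i}}{1+\eta x_i^2/S},\qquad \theta^+_{J,i}=\theta_{J,i}+\eta\,q^+_{J,i}\sqrt{S_0/S}\;x_i . \tag{2.1}
$$

The relevant scales are

$$
V=\sigma^2d,\qquad W=\eta V.
$$

The following heuristic guides the proofs. Split $\theta_j=X_j+Z_j$ into signal and accumulated noise. The noise $Z_j$ is almost orthogonal to the signal and to a fresh sample, so the winner nearly minimizes $\|X_j-\chi\|^2+\|Z_j\|^2$. After centroid $j$ has won $N_j$ times, early in the run,

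$$
\|Z_j\|^2\approx\tfrac W2\big(1-e^{-2\eta N_j}\big).
$$

For $W\gg R^2$, this price forces the $N_j$ to be nearly equal. The energy decays much more slowly, as $q_{j,i}\approx e^{-\eta N_j/d}$. It therefore removes the noise only after the prices have done their work.

For a parameter $\delta\in(0,1]$, our conditions are

$$
W\ge C_0\kappa^6,\qquad C_0\ell^6(\sigma W+\eta W^3)\le\delta,\qquad 0<c\le W. \tag{2.2}
$$

At a given $W$, they ask for small noise $\sigma$ in each direction and large total noise $V$. The default value $c=1$ is allowed. The conditions imply $W^3/d\le\eta\le W^{-3}$, so $d\ge W^6$ and $\eta\ge1/d$.

## 3. Theoretical Results

### 3.1. Implicit optimal transport

For $x=(x_1,\dots,x_K)$, let $\mathrm{OT}(x)$ be the squared 2-Wasserstein distance between $\nu$ and the uniform measure on the $x_j$. It is the least value of $\mathbb E\|x_J-\chi\|^2$ over couplings with $\chi\sim\nu$ and $J$ uniform.

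**Theorem 3.1** (Balance and optimality). *Assume (2.2) with $\delta=1$. With high probability, the following holds for every set $I$ of $N\ge K/(\eta W^{1/4})$ consecutive steps in $[0,K\log W/(10\eta)]$. Each centroid wins $(1+O(\kappa W^{-1/2}))N/K$ of these steps, and*

$$
\frac1N\sum_{k\in I}\|\Pi\theta^k_{J_k}-\chi_k\|^2\le\frac1N\sum_{k\in I}\mathrm{OT}(\Pi\theta^k)+C\kappa^2W^{-1/4}.
$$

Appendix A.2 contains the proof. No cluster structure is assumed here.

### 3.2. Global convergence

From now on, $\nu$ is uniform on means $\mu_1,\dots,\mu_K$ with mutual distances at least $1$. We write $\chi_k=\mu_{a_k}$ and take $U$ to be the span of the means and the initial centroids.

Set $A_{ja}=\|\theta^0_j-\mu_a\|^2$. A permutation $\pi$ has cost $\sum_jA_{j\pi(j)}$. We call $\theta^0$ *$(\delta,\kappa)$-regular* if

- one permutation is cheaper than every other by at least $K\delta$, and
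- $|A_{ja}-A_{j'a}|\le\kappa\delta$ for all $j,j',a$.

The second condition is automatic when $\kappa\ge4R^2/\delta$. Regularity thus excludes near ties, and it does not require any centroid to be close to a mean. We number the centroids so that the cheapest permutation is the identity.

**Theorem 3.2** (Global convergence). *Let $\theta^0$ be $(\delta,\kappa)$-regular, assume (2.2), and set $T=\lceil Kd\ell/\eta\rceil$. With high probability, AEGD satisfies the following.*

*(i) For all $k\le T$ and all $j$,*

$$
\big\|\Pi\theta^k_j-\mu_j-(1-\eta)^{k/K}(\theta^0_j-\mu_j)\big\|\le C\kappa^5/W .
$$

*(ii) Every sample with $CK\log\kappa/\eta\le k<T$ is assigned correctly, that is, $J_k=a_k$.*

*(iii) At the last step,*

$$
\max_j\|\theta_j^T-\mu_j\|\le C\ell^3\sqrt{\eta W},\qquad f(\theta^T)-\inf f\le C\ell^6\eta W .
$$

*Parts (i) and (ii) also hold for SGD (1.2), for which $\|\theta_j^T-\mu_j\|^2=W/2+O(1)$ instead.*

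Appendices A.3–A.5 contain the proof.

*Remark.*

1. The path in (i) is the Wasserstein geodesic from the initial centroids to the means. It is unaffected by the local minima of $f$.
2. Since $\sqrt{\eta W}=W/(\sigma\sqrt d)$, the distance bound in (iii) improves with the dimension at fixed $W$ and $\sigma$.

### 3.3. Behavior at small step sizes

We first record a lower bound on the loss. Put $\tau_{ja}=\|\theta_j-\mu_a\|$ and $Y_{ja}=\tau_{ja}^2-2\sigma\langle n,\theta_j-\mu_a\rangle$. Then $Y_{ja}\ge\tau_{ja}^2/2-2\sigma^2g_{ja}^2$ with $g_{ja}$ standard normal, so

$$
2f(\theta)-V=\frac1K\sum_a\mathbb E\min_jY_{ja}\ \ge\ \frac1{2K}\sum_a\min_j\tau_{ja}^2-2K\sigma^2 . \tag{3.1}
$$

Taking $\theta_j=\mu_j$ shows that $\inf f\le V/2$.

**Proposition 3.3** (Trapping). *Let $K=3$ and $(\mu_1,\mu_2,\mu_3)=(-z/2,\,z/2,\,10z)$ with $\|z\|=1$. Suppose $d\ge C_0$ and $\sigma\ell\le1/20$, and define*

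$$
\mathcal B=\{\theta:\ \|\theta_1\|\le1,\ \|\theta_2-\mu_3\|\le1,\ \|\theta_3-\mu_3\|\le1\}.
$$

*Then $f-\inf f\ge1/30$ on $\mathcal B$. Run SGD from a point of $\mathcal B$ with arbitrary, possibly adaptive, steps $h_k\in[0,1]$ satisfying $h_kV\le1/5$. With high probability it stays in $\mathcal B$ for $d^{10}$ steps.*

*Proof.* On $\mathcal B$, centroid 1 is nearest to $\mu_1$ and $\mu_2$, and $\tau_{11}^2+\tau_{12}^2\ge1/2$. Hence (3.1) gives $f-\inf f\ge1/24-3\sigma^2\ge1/30$.

With high probability, at all steps, $\|n\|^2\le2d$ and $|\langle n,v\rangle|\le\ell\|v\|$ for $v\in\{z,\theta_1,\theta_j-\mu_a\}$. While $\theta\in\mathcal B$, centroid 1 then wins exactly the samples from the first two components. Let $e$ and $e'$ be the offsets of the winner and of the sampled mean from the center of the winner's ball. Since $\|e\|\le1$ and $\|e'\|\le1/2$,

$$
\|(1-h)e+he'+h\sigma n\|^2\le(1-h/2)^2+2h\sigma\ell+2h^2V\le1 .\qquad\square
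$$

In contrast, Corollary 4.1(a) below applies to small perturbations of the center of $\mathcal B$.

## 4. Random Initial Data

**Corollary 4.1.** *There is an absolute constant $C_1$ with the following property. Let the means have norms at most $R$, let $p,\varepsilon\in(0,1]$, and set $\Lambda=(KR\ell/(p\varepsilon))^{C_1}$. Suppose*

$$
\sigma\sqrt d\ge\Lambda^{10},\qquad \Lambda\le\eta\sigma^2d\le\Lambda^2,\qquad 0<c\le1 .
$$

*In each of the following cases, the conclusions of Theorem 3.2 hold for some $\kappa\le\Lambda^{1/6}$ with probability at least $1-p-d^{-10}$.*

*(a) (Perturbed start.) $\sigma\le\Lambda^{-4}$ and $\theta^0_j=\bar\theta_j+\varepsilon g_j$. Here the $\bar\theta_j$ are arbitrary points of norm at most $R$, and the $g_j$ are independent standard Gaussians in $\mathrm{span}\{\mu_a-\mu_{a'}\}$, the leading principal subspace of the data distribution.*

*(b) (Random partition.) $\sigma d^{1/4}\le\Lambda^{-2}$, and each $\theta_j^0$ is the average of its own $m=\lceil V\rceil$ independent samples.*

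*Proof.* We use an isolation argument in the style of [MVV87]. Let $H_j(a)$ be the least cost of a permutation sending $j$ to $a$. If the two cheapest costs differ by less than $K\delta$, then $|H_j(a)-H_j(a')|<K\delta$ for some $j$ and $a\ne a'$. This difference equals $2\langle\theta_j^0,\mu_{a'}-\mu_a\rangle$ plus a quantity independent of $\theta^0_j$. The probability of such a near tie is therefore at most

$$
K^3\sup\mathbb P\big(\langle\theta_j^0,\mu_a-\mu_{a'}\rangle\in I\big), \tag{4.1}
$$

where the supremum is over $j$, $a\ne a'$ and intervals $I$ of length $K\delta$.

(a) The inner product has density at most $1/(2\varepsilon)$, so (4.1) is at most $p/2$ for $\delta=p\varepsilon/K^4$. By Markov's inequality, all $\|\theta^0_j\|\le R'=R+K\sqrt{2/p}$ with probability at least $1-p/2$. Take $\kappa=4R'^2/\delta$.

(b) We use the Kolmogorov–Rogozin inequality [Ro61]. If each of $m$ independent real variables lies in any interval of length $1/2$ with probability at most $1-1/K$, then their sum does so with probability at most $C\sqrt{K/m}$. This applies to $\langle\chi,\mu_a-\mu_{a'}\rangle$, which takes two values at distance at least $1$, each with probability at least $1/K$. Adding independent noise preserves the bound. Thus (4.1) is at most

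$$
CK^3(1+mK\delta)\sqrt{K/m},
$$

which is at most $p/2$ for $\delta=p/(C'K^5\sqrt m)$ with $C'$ a large absolute constant.

The signal part of $\theta^0_j$ has mean square deviation at most $R^2/m$. Its noise part is $N(0,\sigma^2I_d/m)$, whose squared norm has mean at most $1$ and variance at most $2/m$. Hence $A_{ja}$ has variance at most $CR^4/m$, and its mean does not depend on $j$. By Chebyshev's inequality and Gaussian concentration, with probability at least $1-p/2$ we have

$$
|A_{ja}-A_{j'a}|\le CKR^2/\sqrt{pm},\qquad \|\theta^0_j\|\le R+2
$$

for all indices. Take $\kappa=CK^6R^2p^{-3/2}$.

For large $C_1$ we have $C_0\kappa^6\le\Lambda$ in both cases. Also, $\delta/(C_0\ell^6)$ is at least $1/\Lambda$ in case (a) and at least $1/(\Lambda\sqrt V)$ in case (b). Since $\sigma W+\eta W^3\le\sigma\Lambda^2+\Lambda^8/V$, condition (2.2) follows. $\square$

The factor $d^{1/4}$ in (b) is the same dependence on dimension as in the separation condition of [DS07].

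## 5. Conclusions

In high dimension, stochastic AEGD on the k-means loss passes through two stages. Accumulated noise first turns nearest-centroid assignment into optimal transport, which matches the centroids to distinct clusters. The element-wise energy then decays and removes the noise. For equally weighted, separated Gaussian mixtures, this proves robustness to initial data with exactly $K$ centroids.

Theorem 3.2 leaves open unequal weights, separation of order $\sigma\sqrt{\log K}$, and exact initial ties such as coincident centroids. It also excludes initialization at raw data points, whose noise exceeds the equilibrium level $W/2$.

## Appendix A. Technical Proofs

We discard at most $d^{20}$ events, each of probability at most $2e^{-\ell^2/C}$. Since $d$ is large, what remains holds with high probability. In particular, whenever a standard Gaussian vector $n$ is tested against a vector $v$ independent of it, we assume

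$$
|\langle n,v\rangle|\le\ell\|v\|,\qquad \big|\|n\|-\sqrt d\big|\le\ell .
$$

The test vectors include the coordinate vectors and an orthonormal basis of $U$. Vectors that depend on a centroid are tested for all $K$ centroids, so the dependence of $J$ on $n$ causes no difficulty.

### A.1. The accumulated noise

Let $N_j$ count the wins of centroid $j$ before step $k$. Put

$$
\eta'=-\log(1-\eta),\qquad W'=\frac{2W}{2-\eta},\qquad t=\frac{\eta'k}K,\qquad s=e^{-t},
$$

$$
u_j=\eta'N_j-t,\qquad s_j=(1-\eta)^{N_j}=se^{-u_j}.
$$

Then $\sum_ju_j=0$ and $u^+=u+\eta'(\mathbf e_J-\mathbf 1/K)$, where $\mathbf e_J$ is a coordinate vector of $\mathbb R^K$.

Define $X_j^0=\theta^0_j$, update the winner by $X_J^+=(1-\eta)X_J+\eta\chi_k$, and set $Z_j=\theta_j-X_j$. Always $X_j\in U$ and $\|X_j\|\le R$.

**Lemma A.1.** *For $k\le K\ell/\eta$, all $j,i$, and all $\chi\in U$ with $\|\chi\|\le R$,*

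$$
\|\theta_j-\chi\|^2=\|X_j-\chi\|^2+\tfrac{W'}2(1-s_j^2)+O\big(\kappa W^{-1/2}(1-s_j)\big), \tag{A.1}
$$

$$
\|\theta_J-\chi_k\|^2\le\|\theta_j-\chi_k\|^2+\delta W^{-1/2}, \tag{A.2}
$$

$$
\|\Pi\theta_j-X_j\|\le\kappa/W,\qquad |\log q_{j,i}|\le C\eta^2N_j . \tag{A.3}
$$

*Proof.* Suppose inductively that $\|Z_j\|^2\le W$ for all $j$ up to step $k$. Then $\|\theta_j-\chi_k\|\le2\sqrt W$. Expanding $\|\theta_J-\xi_k\|^2\le\|\theta_j-\xi_k\|^2$ gives (A.2), because $8\sigma\ell\sqrt W\le\delta W^{-1/2}$. We also get $S=\sigma^2\|n\|^2+O(W)$ and $|x_i|\le3\sqrt W$. Therefore

$$
S=\sigma^2\|n\|^2(1+O(\eta)),\qquad \eta x_i^2/S\le C\eta^2 . \tag{A.4}
$$

This proves the bound on $q$, including after the current step.

Write (2.1) as $\theta_J^+=\theta_J+\eta(x+\zeta)$, and put $\lambda=\kappa/W$. By (A.4) and (2.2),

$$
\|\zeta\|\le C(K\ell\eta+\ell d^{-1/2})\sqrt V=C\ell(K\sqrt{\eta W}+\sigma)\le\lambda/2 .
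$$

Thus $Z_J^+=(1-\eta)Z_J+\eta\omega$, where $\omega=\sigma n+\zeta$ satisfies

$$
\|\Pi\omega\|\le\lambda,\qquad |\langle\omega,Z_J\rangle|\le\lambda\sqrt W,\qquad \big|\|\omega\|-\sqrt V\big|\le\lambda .
$$

It follows that $\|Z_J^+\|^2=(1-\eta)^2\|Z_J\|^2+\eta(W+O(\lambda\sqrt W))$. Summing the geometric series gives

$$
\|Z_j\|^2=\frac{1-s_j^2}{2-\eta}\big(W+O(\lambda\sqrt W)\big)\le W,\qquad \|\Pi Z_j\|\le\lambda(1-s_j).
$$

This closes the induction and proves (A.3). Since $X_j-\chi\in U$, it also proves (A.1). $\square$

When $|u_j|\le1$, Taylor expansion gives

$$
\tfrac{W'}2(1-s_j^2)=\tfrac{W'}2(1-s^2)+W's^2u_j+O(Ws^2u_j^2). \tag{A.5}
$$

### A.2. Proof of Theorem 3.1

By (A.1) and (A.2), the winner satisfies $s_J^2\ge\max_js_j^2-10\kappa/W$. A win lowers $s_J^2$ by at most $2\eta\le\kappa/W$, and $\max_js_j$ never increases. Hence all the $s_j^2$ stay within $11\kappa/W$ of one another.

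Their geometric mean is $s^2$, which is at least $W^{-1/4}$ in the stated time range. Therefore

$$
|u_j|\le C\kappa W^{-3/4}.
$$

The number of wins of $j$ in $I$ is $N/K$ plus the change of $u_j/\eta'$ over $I$. This proves the first assertion.

Define prices $p_j=W's^2u_j$, which sum to zero, and set

$$
\Phi_k(\chi)=\min_j\big(\|X_j-\chi\|^2+p_j\big).
$$

By (A.1), (A.2) and (A.5),

$$
\|X_J-\chi_k\|^2+p_J\le\Phi_k(\chi_k)+C\kappa^2W^{-1/2}. \tag{A.6}
$$

Integrating against an optimal coupling gives $\int\Phi_k\,d\nu\le\mathrm{OT}(X^k)$. The function $\Phi_k$ is determined by the past and has oscillation at most $4\kappa$ on the support of $\nu$. Azuma's inequality yields

$$
\frac1N\sum_{k\in I}\Phi_k(\chi_k)\le\frac1N\sum_{k\in I}\mathrm{OT}(X^k)+\frac{4\kappa\ell}{\sqrt N},
$$

and $\ell/\sqrt N\le W^{-1/4}$ by (2.2).

Finally, $2\eta'u_J\ge\|u^+\|^2-\|u\|^2-\eta'^2$. Since $s$ decreases, summation by parts gives

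$$
\frac1N\sum_{k\in I}p_{J_k}\ge-\frac{W'}{2\eta'N}\big(CK\kappa^2W^{-3/2}+N\eta'^2\big)\ge-C\kappa^2W^{-1/4}.
$$

Insert both estimates into the average of (A.6), and use (A.3) to replace $X$ by $\Pi\theta$. $\square$

### A.3. Proof of Theorem 3.2: the matching stage

Call step $k$ a *mistake* if $J_k\ne a_k$. Let $k_1$ be the first step with $e^t\ge1300\kappa^{3/2}$. Then $k_1\le CK\log\kappa/\eta$ and $k_1\le K\ell/\eta$. In this subsection $k\le k_1$, so $1/s\le C\kappa^{3/2}$.

**Reference prices.** For $j\ne a$, give the directed edge $j\to a$ the weight $A_{ja}-A_{aa}-\delta$. By regularity, no cycle has negative weight. Shortest paths therefore provide numbers $\psi_j$ such that

$$
A_{ja}+\psi_j\ge A_{aa}+\psi_a+\delta\qquad(j\ne a). \tag{A.7}
$$

Normalize $\psi_1=0$. The second regularity condition then gives $|\psi_j|\le\kappa\delta$. Define

$$
b=\delta+e^t-1,\qquad B=\kappa^{3/2}b,\qquad \phi_j=e^t\psi_j+(e^t-1)A_{jj},\qquad y=W'u-\phi,
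$$

and put $\gamma=\eta'W'$. The definitions and (2.2) give

$$
\delta\le sb\le1,\quad t\le b,\quad b^+\le2b,\quad \gamma\le B,\quad |\phi_j|\le5\kappa b,\quad \|\phi^+-\phi\|\le5(B^+-B).
$$

They also give

$$
\gamma^2\ell^2k\le8\eta W^2\ell^2Kt\le\delta\kappa b\le B^2. \tag{A.8}
$$

We prove by induction on $k$ that

$$
\|y^k\|^2+\gamma\sum_{\text{mistakes }i<k}b_i\le64B_k^2 . \tag{A.9}
$$

At $k=0$ we have $\|y^0\|=\|\psi\|\le B_0$. Assume that (A.9) holds up to $k$.

**Distances to the means.** The hypothesis gives $|u_j|\le13\kappa^{3/2}b/W\le\min\{1,b\}$.

It also bounds the number $M$ of mistakes before $k$. Fix $z>0$, and apply (A.9) just after the last of these mistakes with $z/2<b_i\le z$. Since $b_{i+1}\le2z$, there are at most $512\kappa^3z/\gamma$ mistakes in this range. Summing over $z=b,b/2,b/4,\dots$ gives $\eta M\le C\kappa^3b/W$.

Let $\Gamma_j=\mu_j+s(\theta_j^0-\mu_j)$. Then

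$$
\|X_j-\Gamma_j\|\le2R|s_j-s|+2R\eta M\le CR\kappa^3b/W. \tag{A.10}
$$

With $D_{ja}=\|\mu_j-\mu_a\|^2$, we have the identity

$$
\|\Gamma_j-\mu_a\|^2=sA_{ja}+(1-s)D_{ja}-s(1-s)A_{jj}.
$$

Combining it with (A.1), (A.5) and (A.10), we obtain

$$
\|\theta_j-\mu_a\|^2=\tfrac{W'}2(1-s^2)+s^2y_j+s(A_{ja}+\psi_j)+(1-s)D_{ja}+E_{ja}, \tag{A.11}
$$

where

$$
|E_{ja}|\le Cb\big(\kappa^4/W+\kappa/\sqrt W\big)\le sb/100 .
$$

Suppose step $k$ is a mistake, and write $a=a_k$. Use (A.2), (A.7), (A.11) and $D_{Ja}\ge1$ to get

$$
\delta W^{-1/2}\ge\|\theta_J-\mu_a\|^2-\|\theta_a-\mu_a\|^2\ge s^2(y_J-y_a)+sb-sb/50 .
$$

Every mistake therefore satisfies $y_J-y_a\le-b/2$.

**Closing the induction.** We have $y^+=y+\gamma(\mathbf e_J-\mathbf 1/K)-(\phi^+-\phi)$. The sum of the first two terms has norm at most $9B$. With $\bar y$ the average of the $y_j$, expansion gives

$$
\|y^+\|^2\le\|y\|^2-\gamma b\,\mathbb 1_{\{J\ne a\}}+2\gamma(y_a-\bar y)+\gamma^2+45\big((B^+)^2-B^2\big).
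$$

The variables $(y^i_{a_i}-\bar y^i)\mathbb 1_{\{\|y^i\|\le8B_i\}}$ are martingale differences bounded by $8B_i$. By Azuma's inequality, their sum over $i\le k$ is at most $8B_{k+1}\ell\sqrt{k+1}$.

Now sum the last display over the steps up to $k$ and use (A.8). The left side of (A.9) at $k+1$ is at most $(45+16+1)B_{k+1}^2$. This proves (A.9).

Estimates (A.3) and (A.10) give part (i) for $k\le k_1$. At $k=k_1$, put $w=\frac{W'}2(1-s^2)$. From (A.11) and (A.3) we obtain

$$
\big|\|\theta_j-\mu_a\|^2-w-D_{ja}\big|\le13\kappa^{3/2}s+\tfrac1{100}\le\tfrac1{50},\qquad |\log q_{j,i}|\le C\eta\ell . \tag{A.12}
$$

### A.4. Proof of Theorem 3.2: decay of the energy

Condition on the first $k_1$ steps. Consider the *supervised* process, in which each later sample updates the centroid of its own component by (2.1). We show that this centroid is always the nearest one, so the supervised and actual processes coincide.

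**A linear comparison.** Fix $j$, and let $n_0,n_1,\dots$ now denote the noise vectors of the later samples from component $j$. Let $e_N=\theta_j-\mu_j$ after $N$ of them, and let $q_{N,i}$ be the corresponding energies. Set

$$
\beta=\eta/d,\qquad \alpha_N=\eta\sqrt{S_0/V}\,e^{-\beta N},\qquad P_N=\prod_{m<N}(1-\alpha_m),
$$

$$
\rho_N=\sqrt d/\|n_N\|,\qquad \tilde n_N=\rho_Nn_N .
$$

We consider $N\le\bar N=2\ell/\beta$. Both $\alpha_0/\eta$ and $\rho_N$ equal $1+O(\ell\sqrt\eta)$. Starting from $G_0=L_0=0$, define

$$
G_{N+1}=(1-\alpha_N)G_N+\alpha_N\sigma n_N,\qquad L_{N+1}=(1-\alpha_N)L_N+\alpha_N\sigma\tilde n_N .
$$

Then $\|G_N-L_N\|\le\sigma\ell$. Also $G_N\sim N(0,\sigma^2v_NI_d)$, where $v_0=0$ and $v_{N+1}=(1-\alpha_N)^2v_N+\alpha_N^2$.

Put $F_N=P_N^2w+Vv_N$ and $\Xi_N=V\alpha_N/(2-\alpha_N)$. These sequences do not depend on $j$, and

$$
F_{N+1}-\Xi_N=(1-\alpha_N)^2(F_N-\Xi_N),\qquad 0\le\Xi_N-\Xi_{N+1}\le V\beta\alpha_N .
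$$

Consequently

$$
F_N\le W,\qquad |F_N-\Xi_N-P_N^2(w-\Xi_0)|\le V\beta . \tag{A.13}
$$

The same computation with $w=0$ gives $v_N\le\min\{\eta,\alpha_N+\beta\}$.

Each coordinate of $\tilde n_N$ is symmetric with variance one, and its even moments are at most those of a standard normal. Sub-Gaussian and Bernstein bounds therefore give

$$
|\tilde n_{N,i}|\le\ell,\qquad |L_{N,i}|\le\sigma\ell\sqrt{v_N},\qquad \Big|\sum_{m<N}(\tilde n_{m,i}^2-1)\Big|\le\ell\sqrt{\bar N}. \tag{A.14}
$$

**Tracking the energy.** We prove inductively that

$$
\|e_N\|\le2\sqrt W,\qquad |e_{N,i}|\le\bar e_N:=\sqrt W\prod_{m<N}(1-\alpha_m/2)+4\sigma\ell\sqrt\eta . \tag{A.15}
$$

The case $N=0$ follows from (A.12). Since $\alpha_m\ge\eta/4$ for $m\le1/\beta$, the product is at most $e^{-\eta N/8}+e^{-d/8}$. Hence $\sum_{N\le\bar N}\bar e_N^2\le C\ell^3V$.

Assume (A.15) up to $N$. Then (A.4) remains valid, and for $m\le N$,

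$$
-\log\frac{q_{m+1,i}}{q_{m,i}}=\beta\Big(\tilde n_{m,i}-\frac{\rho_me_{m,i}}\sigma\Big)^2(1+O(\eta)).
$$

Expand the square, multiply by $\beta$, and sum over $m\le N$.

- The terms $\tilde n_{m,i}^2$ contribute $\beta N+O(\eta\ell^2)$, by (A.14) and $\beta\le\eta^2$.
- The terms quadratic in $e_{m,i}$ contribute at most $C\beta\ell^3V/\sigma^2=C\eta\ell^3$.
- By symmetry, the cross terms form a martingale after truncation to $|\rho_m\tilde n_{m,i}|\le2\ell$ and $|e_{m,i}|\le\bar e_m$. Azuma's inequality bounds them by $C\beta\ell^2\sqrt{\ell^3V}/\sigma\le\eta$.

Together with (A.12), this gives $q_{N+1,i}=e^{-\beta N}(1+O(\eta\ell^3))$. The update (2.1) now reads

$$
e_{N+1,i}=e_{N,i}+\alpha_N(1+\epsilon_i)(\sigma\tilde n_{N,i}-\rho_Ne_{N,i}),\qquad |\epsilon_i|\le C\eta\ell^3\le\sqrt\eta .
$$

Thus $g_N=e_N-L_N$ satisfies

$$
g_{N+1,i}=(1-\alpha_N)g_{N,i}+\alpha_N\big(\epsilon_i\sigma\tilde n_{N,i}+\epsilon_i'e_{N,i}\big),\qquad |\epsilon_i'|\le C\ell\sqrt\eta\le\tfrac12 . \tag{A.16}
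$$

By (A.14),

$$
|g_{N+1,i}|\le(1-\alpha_N/2)|g_{N,i}|+\tfrac32\alpha_N\sigma\ell\sqrt\eta .
$$

Iterating this inequality proves the coordinate bound in (A.15) at $N+1$.

The forcing vector in parentheses in (A.16) has norm at most $C\ell^3\sqrt{\eta W}$. Hence, for $m\le N+1$,

$$
\|e_m-P_me_0-L_m\|\le C\ell^3\sqrt{\eta W}\le1/W . \tag{A.17}
$$

In particular, $e_m$ is within $2/W$ of $P_me_0+G_m$. The Gaussian bounds for $G_m$ then give

$$
\|e_m+\mu_j-\mu_a\|^2=\|P_me_0+\mu_j-\mu_a\|^2+Vv_m+O(W^{-1/2}).
$$

By (A.12), $|\|e_0\|^2-w|\le1/50$ and $|2\langle e_0,\mu_j-\mu_a\rangle|\le2/50$. Therefore

$$
\big|\|e_m+\mu_j-\mu_a\|^2-F_m-D_{ja}\big|\le1/10 . \tag{A.18}
$$

Taking $a=j$ proves the norm bound in (A.15) and closes the induction.

**No further mistakes.** Let $N_j$ now count the samples from component $j$ among the $k'=k-k_1$ steps after $k_1$, where $k\le T$. Hoeffding's inequality gives $|N_j-k'/K|\le\ell\sqrt{k'}$, so $N_j\le\bar N$. We claim that

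$$
\big|P_{N_j}-(1-\eta)^{k'/K}\big|\le C\ell^2\sqrt{K\eta}. \tag{A.19}
$$

For $k'\le\lceil K\ell/\eta\rceil$, all the relevant $\alpha_m$ equal $\eta(1+O(\ell\sqrt\eta))$. The logarithms of the two terms then differ by at most the right side of (A.19), and both terms are at most $1$. At the end of this range the second term is at most $1/d$. Both terms are nonincreasing, so (A.19) persists.

We also have $|\Xi_{N_j}-\Xi_{N_a}|\le CW\beta\ell\sqrt T$. With (A.13) and (A.19), this yields

$$
|F_{N_j}-F_{N_a}|\le CW\ell^2\sqrt{K\eta}\le1/10 .
$$

By (A.18), $\|\theta_j-\mu_a\|^2-\|\theta_a-\mu_a\|^2\ge7/10$ for $j\ne a$. The noise in a fresh sample changes this comparison by at most $C\sigma\ell\sqrt W<1/2$. Each sample is therefore won by its own centroid. The two processes coincide, which proves (ii).

For (i), project (A.17) onto $U$. Then use $\|\Pi L_N\|\le C\sigma\ell\sqrt\kappa$, estimate (A.19), and part (i) at time $k_1$.

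At $k=T$ we have $N_j\ge(\ell-1)/\beta$. Hence $P_{N_j}\le e^{-d/4}$ and $v_{N_j}\le C\beta$. By (A.14), $\|L_{N_j}\|\le C\sigma\ell\sqrt\eta$. Now (A.17) gives the distance bound in (iii).

For SGD, Lemma A.1 and the matching stage hold with $\zeta=0$. In the present stage, take $\alpha_N\equiv\eta$. Then $\Xi_N=W/(2-\eta)$ is constant and $e_N=P_Ne_0+G_N$ exactly. Estimates (A.18) and (A.19) follow as above, and they give the assertions about SGD.

### A.5. Proof of Theorem 3.2: the loss

Assigning each sample to its own centroid shows that

$$
2f(\theta^T)-V\le\max_j\|\theta^T_j-\mu_j\|^2 .
$$

Since $1/d\le\eta W$, it remains to prove $2f(\theta)-V\ge-1/d$ for every $\theta$.

If some mean has no centroid within distance $1/4$, then (3.1) gives $2f-V\ge1/(32K)-2K\sigma^2>0$.

Otherwise, relabel the centroids so that $\tau_{aa}\le1/4$ for all $a$. For $j\ne a$, the Gaussian variable $Y_{aa}-Y_{ja}$ has mean at most $-(\tau_{ja}+\tau_{aa})/2$. Its standard deviation is at most $2\sigma(\tau_{ja}+\tau_{aa})\le6\sigma R$. Therefore

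$$
\mathbb E\min_jY_{ja}\ge\mathbb EY_{aa}-\sum_{j\ne a}\mathbb E(Y_{aa}-Y_{ja})_+\ge-6K\sigma Re^{-1/(32\sigma^2)}\ge-1/d .
$$

Averaging over $a$ finishes the proof. $\square$
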